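# When Is the Fast Random Walk Kernel a Kernel?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Ark algorithms of Kang, Tong and Sun accelerate the random walk graph kernel by replacing each transition matrix with its best rank-$r$ approximation. The exact kernel is positive semidefinite for every decay factor $c<1$. We ask whether the approximation is too. This amounts to asking how large the eigenvalues of a truncated SVD of a transition matrix can be.

We determine the worst case, up to constant factors, at every truncation level. Its maximum over $n$-node graphs is $\Theta(n^{1/4})$ for directed graphs and $\Theta(n^{1/6})$ for simple undirected graphs. The largest safe decay factors are therefore $\Theta(n^{-1/2})$ and $\Theta(n^{-1/3})$. On random trees and sparse random graphs, the spectral radius tends to infinity even when 99% of the nonzero singular values are kept.

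We also find the cost of a repair. For fixed $c$, rank $\Theta(r\log(n/r))$ is necessary and sufficient to obtain a valid kernel while staying within a constant factor of the best rank-$r$ error.

## 1 Introduction

Molecules, web sites and communication networks are often compared through the random walk kernel [6, 16]. Its values are inner products, so they define distances between graphs and can be passed to any kernel method. On large graphs one computes an approximation instead. Are the approximate values still inner products? If not, how much more rank is needed to make them so?

Ark [10] replaces each transition matrix $P$ by its truncated singular value decomposition (SVD) $[P]_r$ and sums the walk series in closed form. Its authors bound the error for symmetric, unlabeled weight matrices, and leave the general case without a bound. Row normalization, however, makes the matrix asymmetric even for undirected graphs. Truncation can then create eigenvalues larger than 1, and the closed form no longer represents a convergent series. The same danger was noted in reinforcement learning [7], but to our knowledge its size has not been determined.

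Our starting point is that $P$ has a large singular value when it funnels many nodes into few. No walk can be funneled forever, so the eigenvalues stay small. Truncation can add a spurious transition from the narrow end of a funnel back to the wide end. We find the largest gain that such a cycle can have, and we show how to prevent it.

We make three contributions, summarized in Table 2.

1. **Sharp bounds.** We determine the worst-case spectral radius of $[P]_r$ in terms of $n$ and the truncation level, and hence the decay factors for which Ark is a kernel.
2. **An optimal repair.** Our algorithm Split always gives a kernel and has at most $\sqrt2$ times the error of $[P]_r$. It uses a logarithmic factor more rank, which we prove unavoidable. For undirected graphs we also bound the kernel error in the normalized, labeled case.
3. **Random graphs.** At ranks proportional to $n$, instability is typical in three standard sparse models.

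Section 2 sets up the problem, and Sections 3, 4 and 5 prove the three results. Section 6 discusses earlier work and Section 7 concludes.

## 2 Preliminaries; Truncated Random Walks

Table 1 collects our notation.

| Symbol | Definition |
|---|---|
| $n,\ m$ | numbers of nodes and edges |
| $A,\ D$ | adjacency matrix and diagonal out-degree matrix |
| $P$ | $D^{-1}A$, with a zero row at each node of out-degree 0 |
| $\sigma_i$ | $i$th largest singular value |
| $\rho(\cdot),\ \lVert\cdot\rVert$ | spectral radius; spectral or Euclidean norm |
| $p,\ q,\ c$ | starting and stopping distributions; decay factor in $(0,1)$ |
| $L^{(j)}$ | diagonal indicator of the nodes with label $j$ |
| $\theta=1$ | the class of directed graphs with nonnegative weights |
| $\theta=2$ | the class of simple undirected graphs |

Table 1: Notation.

### 2.1 Definitions

**Definition 1 (Truncation).** The matrix $[P]_r$ is obtained from an SVD of $P$ by keeping the $r$ largest singular values. It is a *truncation at level* $\sigma>0$ if $\sigma_{r+1}\le\sigma\le\sigma_r$, where $\sigma_0=\infty$ and $\sigma_{n+1}=0$. We write $P^{>\sigma}$ for the truncation that keeps exactly the singular values above $\sigma$.

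**Definition 2 (Validity).** Suppose that a rule assigns a real matrix $Q_i$ to each graph $G_i$. Put $\tilde L=\sum_jL_1^{(j)}\otimes L_2^{(j)}$ and
$$\hat k(G_1,G_2)=(q_1\otimes q_2)^T\big(I-c\tilde L(Q_1^T\otimes Q_2^T)\big)^{-1}\tilde L(p_1\otimes p_2).$$
The rule is *valid* for $c$ on a class of graphs if, for all labels and distributions, $\hat k$ is defined and its Gram matrices are positive semidefinite.

The rule $Q=P$ gives the exact normalized kernel $k$. The rule $Q=[P]_r$ gives Ark-U when there is one label and Ark-L otherwise.

**Lemma 2.1.**

*(a) A rule is valid if every graph has a positive diagonal matrix $T$ with $c\|TQT^{-1}\|^2<1$.*

*(b) A rule is invalid if $c\rho(Q)^2\ge1$ for some unlabeled graph $G$. In that case, if $\hat k$ is defined on copies of $G$, then $|\hat k-k|>\frac{1-c}{1+c}\,k$ for some choice of distributions.*

*Proof.* (a) The matrix $T_1\otimes T_2$ commutes with $\tilde L$, and conjugating by it shows that the Neumann series converges. Expanding $\tilde L$ gives
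$$\hat k=\sum_{\ell\ge0}c^\ell\sum_{j=(j_0,\dots,j_\ell)}\phi_1(j)\phi_2(j),\qquad \phi_i(j)=p_i^TL_i^{(j_0)}Q_iL_i^{(j_1)}\cdots Q_iL_i^{(j_\ell)}q_i .$$
This is a limit of positive semidefinite kernels.

(b) We may assume that $\hat R=(I-cQ\otimes Q)^{-1}$ exists. Let $x$ be a unit eigenvector of $Q$ for an eigenvalue of largest modulus, and put $z=x\otimes\bar x$. Then $\hat Rz=\nu z$ with $\nu=1/(1-c\rho(Q)^2)<0$.

Let $G_{ij}$ be the copy of $G$ that starts at node $i$ and stops at node $j$. Then $\hat k(G_{ij},G_{i'j'})=\hat R_{(i,i'),(j,j')}$. With coefficients $\bar x_ix_j$, the Hermitian form of this Gram matrix equals $z^*\hat Rz=\nu<0$. So the rule is invalid.

For $R=(I-cP\otimes P)^{-1}$ we have
$$(I-cP\otimes P)(R-\hat R)z=(1+|\nu|)z-c|\nu|(P\otimes P)z .$$
The right side has maximum norm greater than $\|z\|_\infty$. Hence some row of $R-\hat R$ has absolute sum greater than $1/(1+c)$. The same row of $R$ is nonnegative with sum at most $1/(1-c)$, so one of its entries satisfies the last claim. □

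### 2.2 Available Bounds

Three bounds on a truncation $\hat P$ at level $\sigma$ follow from known facts.

**Norm Bound.** We have $\rho(\hat P)\le\|P\|\le\sqrt n$.

**Perturbation Bound.** The absolute row sums of $\hat P$ give $\rho(\hat P)\le1+\sigma\sqrt n$.

**Aluthge Bound.** Write $P=U\Sigma V^T$. The nonzero eigenvalues of $\hat P$ are those of a leading principal submatrix of $\Sigma^{1/2}V^TU\Sigma^{1/2}$. The latter matrix represents the Aluthge transform of $P$, whose norm is at most $\|P^2\|^{1/2}$ (see [18]). Hence $\rho(\hat P)\le n^{1/4}$.

The last bound turns out to give the right maximum for directed graphs. It does not see the level or cover labels. It also gives nothing better for undirected graphs, since a subdivided star has $\|P^2\|=\Omega(\sqrt n)$.

### 2.3 Two Tools

The first tool is standard in temporal-difference learning [8, 15].

**Lemma 2.2.** *If $w>0$ and $\gamma P^Tw\le w$ entrywise, then $S=\operatorname{diag}(\sqrt w)$ satisfies $\|SPS^{-1}\|\le\gamma^{-1/2}$.*

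*Proof.* By Cauchy–Schwarz, $\sum_iw_i(Px)_i^2\le\sum_{i,j}w_iP_{ij}x_j^2\le\gamma^{-1}\sum_jw_jx_j^2$. □

The second reduces lower bounds to small matrices.

**Lemma 2.3.** *Let $\mathcal U$ be invariant under $P$ and $P^T$, and let $M$ represent $P|_{\mathcal U}$ in an orthonormal basis.*

*(a) The restriction of $P^{>\sigma}$ to $\mathcal U$ is $M^{>\sigma}$. If $\sigma$ is not a singular value of $M$, the same holds for every truncation at level $\sigma$.*

*(b) Suppose that $M=\begin{pmatrix}0&X\\Y&0\end{pmatrix}$ and that exactly one singular value $s$ of $X$ exceeds $\sigma$, with unit left singular vector $u$. Then $\rho(M^{>\sigma})^2\ge u^TXYu-s^2$.*

*Proof.* (a) The space $\mathcal U$ has a basis of eigenvectors of $P^TP$. Each truncation in question agrees with $P$ on those with eigenvalue above $\sigma^2$ and annihilates the others.

(b) The blocks of $M^{>\sigma}$ are $uu^TX$ and $Y^{>\sigma}$, so its square has the eigenvalue $u^TXY^{>\sigma}u$. Now use $\|u^TX\|=s$ and $\|Y-Y^{>\sigma}\|\le\sigma<s$. □

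Call a partition of an unweighted graph into classes $\mathcal C_i$ *regular* if the arcs from each $\mathcal C_i$ to each $\mathcal C_j$ form a biregular bipartite graph. The class-constant vectors then form a space $\mathcal U$ as above, with *quotient*
$$M_{ij}=\pi_{ij}\sqrt{|\mathcal C_i|/|\mathcal C_j|}.$$
Here $\pi_{ij}$ is the probability of stepping from a node of $\mathcal C_i$ into $\mathcal C_j$. The $(i,j)$ block of $P$ has norm $M_{ij}$. We also use the fact that the norm of a block matrix is at most the norm of its matrix of block norms.

## 3 Spectral Radius of the Truncation

| Worst case over $n$-node graphs | Directed | Simple undirected |
|---|---|---|
| Largest $\rho([P]_r)$ | $\Theta(n^{1/4})$ | $\Theta(n^{1/6})$ |
| Largest $c$ for which Ark is always valid | $\Theta(n^{-1/2})$ | $\Theta(n^{-1/3})$ |
| Rank for validity with error $O(\sigma_{r+1})$, for fixed $c$ | $\Theta(r\log\frac nr)$ | $\Theta(r\log\frac nr)$ |

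Table 2: Main results. The last row is proved in Section 4 and assumes that $n/r$ is large.

### 3.1 An Example

The experiments in [10] use $c=0.1$ and $r=6$. These parameters already fail on a directed graph with $n=2451$ nodes.

Take seven groups, each with 343 sources and 7 middle nodes. Every source points to six middle nodes of its group, and each middle node is omitted by 49 sources. Add a hub to which every node points, including the hub itself. The quotient on sources, middle nodes and hub is
$$M=\begin{pmatrix}0&6&7\\0&0&7\\0&0&1\end{pmatrix}.$$
Its singular values are $\sqrt{120},\sqrt{15},0$, and its top right singular vector is $v=(0,1,2)/\sqrt5$. The other nonzero singular values of $P$ are 6, with multiplicity six, and 1. For every $1\le r\le7$, the matrix $[P]_r$ therefore restricts to $Mvv^T$, whose nonzero eigenvalue is $\lambda=v^TMv=3.6$.

Use uniform distributions, let $K_n$ be the complete graph, and put $\beta=\mathbf 1^T[P]_r\mathbf 1/n$. On class-constant vectors both truncations have rank one, so the Sherman–Morrison formula gives
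$$\hat k(G,G)+\hat k(K_n,K_n)-2\hat k(G,K_n)=\frac c{n^2}\Big(\frac{\beta^2}{1-c\lambda^2}+\frac1{1-c}-\frac{2\beta}{1-c\lambda}\Big).\tag{3.1}$$
Here $\beta=1944/2451$, and this "squared distance" is about $-0.35/n^2$. For scale, each of the three exact kernel values is $1/(0.9n^2)$.

### 3.2 The Worst Case at Every Level

Define
$$\tau=\big(\sqrt n\,\min(\sigma,1/\sigma)\big)^{1/\theta},\qquad F_\theta(n,\sigma)=1+\sqrt\tau+\min(\sigma,\tau).$$

**Theorem 3.1 (Spectral Radius of a Truncation).** *There is an absolute constant $C$ such that the following hold for $\theta\in\{1,2\}$, all $n$ and all $\sigma>0$.*

*(a) Let $\hat P$ be a truncation at level $\sigma$ for a graph of class $\theta$ with at most $n$ nodes. Then some positive diagonal $T$ satisfies*
$$\rho(\hat P)\le\|T\hat PT^{-1}\|\le3F_\theta(n,\sigma).$$

*(b) If $F_\theta(n,\sigma)\ge C$, some unweighted, strongly connected graph of class $\theta$ with at most $n$ nodes has $\rho(P^{>\sigma})\ge F_\theta(n,\sigma)/C$.*

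The function $F_\theta$ is bounded for $\sigma=O(n^{-1/2})$ and then has two peaks. One is at $\sigma=1$, with height of order $n^{1/(4\theta)}$. The other is at $\sigma=n^{1/(2\theta+2)}$, with height of order $n^{1/(2\theta+2)}$.

*Proof of (a).* Let $\mu=(I-\frac12P^T)^{-1}\mathbf 1$. Then $\mu\ge\mathbf 1$, $\sum_i\mu_i\le2n$ and $P^T\mu\le2\mu$.

For $\theta=1$ put $w=\mu$. For $\theta=2$ put $w=\min(\mu,d)$ entrywise, where $d_i=\max(D_{ii},1)$. An undirected graph has $P^Td\le d$, so $P^Tw\le2w$ in both cases.

Let $S=\operatorname{diag}(\sqrt w)\ge I$. Row $i$ of $P$ has squared norm at most 1, and at most $1/d_i$ when $\theta=2$. Hence row $i$ of $S^\theta P$ has squared norm at most $\mu_i$. Together with Lemma 2.2, this gives
$$\|S\|\le\sqrt{2n},\qquad\|S^\theta P\|\le\sqrt{2n},\qquad\|PS^{-1}\|\le\|SPS^{-1}\|\le\sqrt2 .$$

Write $\hat P=\Pi P=P\Pi'$, where $\Pi$ and $\Pi'$ project onto the retained left and right singular vectors. Put $E=P-\hat P$ and $\bar\sigma=\max(1,\sigma)$. Every matrix $B$ satisfies
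$$\|SB\|\le\|S^\theta B\|^{1/\theta}\|B\|^{1-1/\theta},$$
trivially for $\theta=1$ and by Cauchy–Schwarz for $\theta=2$. Taking $B=E=P(I-\Pi')$ gives
$$\|SE\|\le\sqrt2\,\bar\sigma\tau\tag{3.2}$$
when $\sigma\ge1$ or $\theta=2$. In the remaining case, (3.2) follows from $\|SE\|\le\|S\|\sigma$.

Next take $B=\Pi=P\hat P^+$, where the pseudoinverse satisfies $\|\hat P^+\|\le1/\sigma$. For $\sigma\ge1$ this gives $\|S\Pi\|\le\sqrt2\tau$, and hence
$$\|S\hat PS^{-1}\|\le\|S\Pi\|\,\|PS^{-1}\|\le2\tau.\tag{3.3}$$
This proves (a) when $\sigma>\max(1,\tau)$.

For the other levels we use a second norm. Let $J$ be diagonal with $J_{ii}=\min(1,S_{ii}/\sigma)$. Split a vector as $x=x'+x''$, where $x'$ is its part on $\{i:S_{ii}<\sigma\}$. Then $\|Sx'\|=\sigma\|Jx'\|$ and $\|x''\|=\|Jx''\|$, and $x'=0$ if $\sigma\le1$. Applying (3.3) to $x'$ and (3.2) to $x''$,
$$\|S\hat Px\|\le2\bar\sigma\tau\|Jx'\|+\sqrt2\|Sx''\|+\sqrt2\bar\sigma\tau\|Jx''\|\le3\big(\|Sx\|+\bar\sigma\tau\|Jx\|\big).$$
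Also $\|Ex'\|\le\|Px'\|\le\sqrt2\sigma\|Jx'\|$ and $\|Ex''\|\le\sigma\|Jx''\|$. Since $J\le I$ and $J\le S/\bar\sigma$,
$$\|J\hat Px\|\le\|JPx\|+\|Ex\|\le3\big(\|Sx\|/\bar\sigma+\sigma\|Jx\|\big).$$
Take $T=(S^2+\bar\sigma^2\tau J^2)^{1/2}$. The last two displays give
$$\|T\hat PT^{-1}\|\le3\left\|\begin{pmatrix}1&\sqrt\tau\\\sqrt\tau&\sigma\end{pmatrix}\right\|\le3(\bar\sigma+\sqrt\tau).$$
This is at most $3F_\theta$ when $\sigma\le\max(1,\tau)$. □

### 3.3 Matching Constructions

Both constructions use the matrices
$$X_\eta=\begin{pmatrix}\eta/2&1/2&0\\0&1&1\\0&0&1/\theta\end{pmatrix},\qquad X_\eta X_\eta^T=\begin{pmatrix}(1+\eta^2)/4&1/2&0\\1/2&2&1/\theta\\0&1/\theta&1/\theta^2\end{pmatrix},\qquad0\le\eta\le1 .$$
The lower right $2\times2$ block of $X_\eta X_\eta^T$ has an eigenvalue above 2.6 for $\theta=1$ and above 2.1 for $\theta=2$. The trace of $X_\eta X_\eta^T$ is at most 3.5 and 2.75, respectively. Thus
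$$2.1<\sigma_1(X_\eta)^2\le3.5,\qquad\sigma_2(X_\eta)^2<0.9.\tag{3.4}$$
By Perron–Frobenius and compactness, the entries of the top left singular vector are bounded below by a positive constant. Below, $t$ is a sufficiently large integer and $h=t^{2\theta-2}$.

**The Hexagon.** Take classes $\mathcal A_1,\mathcal A_2,\mathcal B_1,\mathcal B_2$ of size $t^2h$, and classes $\mathcal A_3,\mathcal B_3$ of size $h$. Join them as follows.

- $\mathcal A_1\mathcal B_1$ and $\mathcal A_1\mathcal B_2$ are perfect matchings.
- $\mathcal A_2\mathcal B_2$ is $(t-1)$-regular.
- $\mathcal A_2\mathcal B_3$ and $\mathcal B_1\mathcal A_3$ consist of disjoint stars with $t^2$ leaves each.
- $\mathcal A_3\mathcal B_3$ is complete bipartite.

For $\theta=1$, replace each edge by two opposite arcs and delete the arcs from $\mathcal A_3$ to $\mathcal B_1$. For either $\theta$, the out-degrees in $\mathcal A_1,\mathcal A_2,\mathcal A_3,\mathcal B_1$ are $2,t,\theta h,2$. The quotient has the form in Lemma 2.3(b), with
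$$X=X_1+O(1/t),\qquad X_{11}=1/2,\qquad Y_{13}=t/2 .$$

Now replace each $\mathcal A$-node by $a$ twins and each $\mathcal B$-node by $b$ twins. This multiplies $X$ by $\sqrt{a/b}$ and divides $Y$ by the same factor. Suppose that $a/b\le\sigma^2\le2a/b$. By (3.4), exactly one singular value $s$ of the new $X$ exceeds $\sigma$, and $s\le2\sigma$. All entries of $u$, $X$ and $Y$ are nonnegative, so Lemma 2.3 yields
$$\rho(P^{>\sigma})^2\ge u_1u_3t/4-4\sigma^2=\Omega(t)-4\sigma^2.\tag{3.5}$$
The graph has at most $3(a+b)t^{2\theta}$ nodes.

**The Pentagon.** Take the hexagon with $b=1$ and $a\ge t^2$, and delete $\mathcal B_1$. Join $\mathcal A_1$ to $\mathcal A_3$ by disjoint stars with $t^2$ leaves each, directed toward $\mathcal A_3$ if $\theta=1$. The out-degrees of the $\mathcal A$-nodes are unchanged.

On rows $(\mathcal A_1,\mathcal A_2,\mathcal A_3)$ and columns $(\mathcal A_3,\mathcal B_2,\mathcal B_3)$, the quotient $M$ equals $\sqrt a\,(X_\eta+O(1/t))$ with $\eta=t/\sqrt a$. Every other nonzero entry leads from a smaller class to a larger one and is at most 1. Thus $M/\sqrt a$ is within $O(1/t)$ of $X_\eta$ padded with zeros.

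For $a\le\sigma^2\le2a$, it follows that $M^{>\sigma}=uu^TM$. Here $u\ge0$, and its entries on the $\mathcal A$-classes are bounded below. So $P^{>\sigma}$ has the eigenvalue
$$\lambda=u^TMu\ge u_{\mathcal A_1}u_{\mathcal A_3}t/2=\Omega(t).\tag{3.6}$$
The graph has at most $5at^{2\theta}$ nodes. Both constructions are strongly connected through $\mathcal A_3\cup\mathcal B_3$.

*Proof of Theorem 3.1(b).* Choose $(a,b)=(\lfloor\sigma^2\rfloor,1)$ if $\sigma\ge1$, and $(a,b)=(1,\lceil\sigma^{-2}\rceil)$ otherwise. Note that $n=\tau^{2\theta}\max(\sigma^2,\sigma^{-2})$. Fix a small constant $\delta>0$, and then take $C$ large. The assumption $F_\theta\ge C$ forces $\tau$ to be large.

If $\sigma\le\delta\sqrt\tau$, then $F_\theta=O(\sqrt\tau)$. Use the hexagon with $t=\lfloor\tau/3\rfloor$ and apply (3.5).

Otherwise $\min(\sigma,\tau)\ge\delta\sqrt\tau$, so $F_\theta=O(\min(\sigma,\tau))$. Use the pentagon with $t=\lfloor\min(\sigma,\tau)/3\rfloor$ and apply (3.6). In both cases there are at most $n$ nodes. □

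### 3.4 Consequences for Ark

**Theorem 3.2 (Safe Decay Factors).** *Consider graphs of class $\theta$ with at most $n$ nodes. Ark is valid at every rank if $c<n^{-1/(\theta+1)}/81$. There is an absolute constant $C'$ such that Ark is invalid at each rank $1\le r\le n^{\theta/(\theta+1)}$ if $c\ge C'n^{-1/(\theta+1)}$.*

*Proof.* Each of the three terms of $F_\theta$ is at most $n^{1/(2\theta+2)}$. The first claim follows from Theorem 3.1(a) and Lemma 2.1(a).

For the second, take the pentagon with $a=t^2$. The block $(\mathcal A_3,\mathcal B_3)$ annihilates vectors of sum zero. So on the complement of the class-constant vectors, $P$ has norm at most $t(\|X'\|+o(1))$, where $X'$ is $X_1$ with its last row set to zero. Perron–Frobenius gives $\|X'\|<\|X_1\|$. The top singular value of $P$ is therefore simple and belongs to the quotient, and $[P]_1$ has the eigenvalue (3.6).

Add $r-1$ disjoint stars with $4t^2$ leaves each. A star has nonzero singular values $2t$ and $1/(2t)$, while the pentagon has $\sigma_1<2t$. Thus $[P]_r$ still has the eigenvalue (3.6). With $t=\lfloor n^{1/(2\theta+2)}/3\rfloor$ there are at most $5t^{2\theta+2}+5rt^2\le n$ nodes. Apply Lemma 2.1(b). □

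At rank one the failure also occurs with uniform distributions. For the pentagon with $a=t^2$, the ratio $\lambda/t$ tends to a positive limit. If $v\ge0$ is the top right singular vector of $M$, then $\beta\ge u_{\mathcal A_1}v_{\mathcal B_2}/5=\Omega(1)$. Choose the least admissible $t$ with $c\lambda^2>1$. As $c\to0$ we have $c\lambda^2\to1$ and $c\lambda\to0$, so (3.1) is negative on a graph with $O(c^{-\theta-1})$ nodes.

Very low rank and a very accurate truncation do not prevent the failure.

**Corollary 3.3.** *For each $K$ there are connected simple graphs with $n\to\infty$, bounded average degree and bounded rank, and truncations $\hat P$, such that*
$$\|P-\hat P\|=O(n^{-1/2}),\qquad\|P-\hat P\|_F=O(\|P\|_F/n),\qquad\rho(\hat P)\ge K.$$

*Proof.* Use the hexagon with $\theta=2$, a large fixed $t$, $a=1$, $\sigma=b^{-1/2}$ and $b\to\infty$. Both $n$ and $m$ are $\Theta(b)$. Twins do not change the rank, and $\|P\|_F\ge t\sqrt b/2$. Apply (3.5). □

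## 4 Proposed Approximation: Split

One can obtain validity at rank $r$ by truncating $SPS^{-1}$, with $S$ as in Lemma 2.2. This changes the norm in which the approximation is good. We want a valid rule that approximates $P$ well whenever $[P]_r$ does, since that is the assumption behind Ark.

### 4.1 Algorithm

Split groups the nodes by an unnormalized PageRank and cuts each singular vector along the groups.

---
**Algorithm 1** Split: a valid low-rank approximation

**Input:** transition matrix $P$, rank $1\le r\le n$, parameter $\gamma\in(c,1)$.
**Output:** a matrix $Q$ in factored form.

1. $U\Sigma V^T\leftarrow[P]_r$.
2. $w\leftarrow\sum_{\ell=0}^{N}(\gamma P^T)^\ell\mathbf 1$, where $N=\lceil\ln n/(1-\gamma)\rceil$; $S\leftarrow\operatorname{diag}(\sqrt w)$.
3. Put node $i$ in bucket $\lfloor\log_2w_i\rfloor$.
4. $\mathcal V\leftarrow$ the span of the restrictions of the columns of $U$ to single buckets.
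5. Compute, bucket by bucket, a basis $Z$ of $\mathcal V$ with $Z^TS^2Z=I$.
6. Return $Q=Z\,(Z^TS^2P)$.

---

The kernel is then evaluated by Ark's Sherman–Morrison–Woodbury step, which works with any low-rank factorization.

**Theorem 4.1 (Correctness of Split).** *For every weighted directed graph:*

*(a) $\|SQS^{-1}\|\le\gamma^{-1/2}$, so Split is valid for every $c<\gamma$;*

*(b) $\|P-Q\|\le\sqrt2\,\|P-[P]_r\|$, and the same holds in the Frobenius norm;*

*(c) $\operatorname{rank}Q\le r\big(2+\log_2\frac n{(1-\gamma)r}\big)$.*

*Proof.* (a) The entries of $(\gamma P^T)^{N+1}\mathbf 1$ are at most $n\gamma^{N+1}\le1$. Hence
$$\gamma P^Tw=w-\mathbf 1+(\gamma P^T)^{N+1}\mathbf 1\le w.$$
The matrix $\Pi=SZZ^TS$ is the orthogonal projector onto $S\mathcal V$, and $SQS^{-1}=\Pi SPS^{-1}$. Apply Lemmas 2.2 and 2.1(a).

(b) The range of $[P]_r$ lies in $\mathcal V$, so
$$P-Q=S^{-1}(I-\Pi)S\,(P-[P]_r).$$
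The projector $\Pi$ is block diagonal over the buckets. Within a bucket, the entries of $S$ differ by a factor less than $\sqrt2$. Hence $\|S^{-1}(I-\Pi)S\|\le\sqrt2$.

(c) We have $w\ge\mathbf 1$ and $\sum_iw_i\le n/(1-\gamma)$. The buckets of index at least $\log_2\frac n{(1-\gamma)r}$ therefore contain at most $r$ nodes in total. Every other bucket contributes dimension at most $r$. □

**Theorem 4.2 (Complexity of Split).** *After the SVD, Split takes $O((m+n)N+nr^2+mr)$ time and $O((m+n)r)$ space.*

*Proof.* Line 2 uses $N$ matrix-vector products. Line 5 costs $O(r^2)$ per node. Each row of $Z$ has at most $r$ nonzeros, so line 6 costs $O((m+n)r)$. □

### 4.2 Error Bound

For simple undirected graphs without isolated nodes, define Split+ by two changes. In line 2, take $w$ to be the degree vector. In line 4, cut the columns of both $U$ and $D^{-1}V$.

Now $P^Tw=w$, so Theorem 4.1(a) and (b) hold with $\gamma=1$. Thus Split+ is valid for every $c<1$. Its rank is at most $2r(1+\log_2d_{\max})$, where $d_{\max}$ is the maximum degree.

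**Theorem 4.3 (Error of Split+).** *For arbitrary node labels,*
$$|k-\hat k|\le\frac{9c\,\big(\sigma_{r+1}(P_1)+\sigma_{r+1}(P_2)\big)}{(1-c)^2}\prod_{i=1}^2\|D_i^{-1/2}p_i\|\,\|D_i^{1/2}q_i\| .$$

*Proof.* Consider one graph, with $S=D^{1/2}$ and $E=P-[P]_r$. Index blocks by buckets. Define $\Delta_{ij}=S_iE_{ij}S_j^{-1}$ for $i\le j$, and $\Delta_{ij}=\Delta_{ji}^T$ for $i>j$. Then $\|\Delta_{ij}\|\le2^{(1-|i-j|)/2}\sigma_{r+1}$. Summing the geometric series gives $\|\Delta\|\le9\sigma_{r+1}$.

For $i\le j$, the $(i,j)$ block of $SPS^{-1}-\Delta$ is $S_iU_i\Sigma V_j^TS_j^{-1}$. Since $SPS^{-1}$ is symmetric, for $i>j$ it is $S_i^{-1}V_i\Sigma U_j^TS_j$. In both cases its columns lie in $S\mathcal V$. Therefore
$$\|S(P-Q)S^{-1}\|=\|(I-\Pi)\Delta\|\le9\sigma_{r+1}.$$

Now conjugate $\tilde L(P_1^T\otimes P_2^T)$ and $\tilde L(Q_1^T\otimes Q_2^T)$ by $D_1^{1/2}\otimes D_2^{1/2}$. Both become contractions, and they differ in norm by at most $9(\sigma_{r+1}(P_1)+\sigma_{r+1}(P_2))$. The resolvent identity gives the claim. □

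For uniform distributions, the product in the theorem is at most $\sqrt{\bar d_1\bar d_2}/(n_1n_2)$, where $\bar d_i$ is the average degree. Also $k\ge\varphi/(n_1n_2)$, where $\varphi$ is the fraction of node pairs with equal labels. For fixed $c$, bounded average degree and $\varphi$ bounded below, the relative error is thus $O(\sigma_{r+1}(P_1)+\sigma_{r+1}(P_2))$, independently of $n$.

Ark has no such guarantee. Take the graphs of Corollary 3.3, and let $X,Y,u$ refer to the hexagon before twins are added. For large $b$ the block $\sqrt b\,Y$ is retained in full. Let $g$ be the vector of square roots of the original $\mathcal B$-class sizes. As $b\to\infty$, for $\ell\in\{2j,2j+1\}$,
$$\mathbf 1^T\hat P^\ell\mathbf 1/n\ \to\ g^T(Yuu^TX)^jg/\|g\|^2 .$$
This equals 1 for $j=0$, and $\beta_0\Lambda^{j-1}$ for $j\ge1$, where $\Lambda=u^TXYu$ and $\beta_0$ is a constant. Summing gives, for $c\Lambda\ne1$,
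$$n^2\hat k(G,G)\to(1+c)\Big(1+\frac{c^2\beta_0^2}{1-c^2\Lambda^2}\Big).$$
If $t$ is large enough that $c\Lambda>1$, the limit is at most $1+c$, whereas $n^2k=1/(1-c)$. Whenever Ark is defined, its relative error is then at least $c^2-o(1)$, although $\sigma_{r+1}\to0$.

### 4.3 The Logarithm Is Necessary

By Lemma 2.1(b), validity requires $\rho(Q)<c^{-1/2}$. The next theorem therefore shows that, for fixed $c$, the rank of Split is optimal up to a constant factor.

**Theorem 4.4 (Rank Lower Bound).** *Let $\ell=\lfloor\frac1{22}\log_2(n/r)\rfloor\ge2$. There is a simple undirected graph with at most $n$ nodes such that, for every $K\ge1$, every matrix $Q$ with $\|P-Q\|\le K\sigma_{r+1}(P)$ and $\rho(Q)\le K$ satisfies*
$$\operatorname{rank}Q\ge r\Big(\frac\ell{18K}-1\Big).$$

*Proof.* We construct a transition matrix close to a rank-one matrix of large trace.

Let $\mathbb F$ be the field with $f=2^{9\ell}$ elements. For $1\le i\le\ell$, let $\mathcal C_i$ consist of $16^{\ell-i}$ copies of each point of $\mathbb F^2$. There are at most $2^{22\ell}$ nodes. For $i\ne j$ choose $\Gamma_{ij}=\Gamma_{ji}\subseteq\mathbb F$ of size $f\,16^{i+j-2\ell}2^{-|i-j|}$, which is an integer. Join $(x,y)\in\mathcal C_i$ to $(x',y')\in\mathcal C_j$ when $xx'+y+y'\in\Gamma_{ij}$.

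The partition is regular, with $f^42^{-|i-j|}$ edges between $\mathcal C_i$ and $\mathcal C_j$. Put $z_i=\sum_{j\ne i}2^{-|i-j|}\in[\frac12,2]$. The quotient has zero diagonal, and
$$M_{ij}=2^{j-i}/z_i\quad(j>i),\qquad M_{ij}=8^{j-i}/z_i\quad(j<i).$$
Let $H_{ij}=2^{j-i}/z_i$ for all $i,j$. Then $H$ has rank one and trace at least $\ell/2$. The matrix $H-M$ is lower triangular with entries in $[0,2^{1+j-i}]$, so $\|H-M\|\le4$.

It remains to bound $P$ on the complement of the class-constant vectors. For $\xi\in\mathbb F$, let $B_\xi$ be the incidence matrix of the relation $xx'+y+y'=\xi$. It is $f$-regular. Counting common neighbors gives
$$B_\xi B_\xi^T=fI+(\mathbf 1\mathbf 1^T-I_f)\otimes\mathbf 1\mathbf 1^T,$$
so $B_\xi$ has norm at most $\sqrt f$ on vectors of sum zero. Summing over $\xi\in\Gamma_{ij}$ shows that, on such vectors, the $(i,j)$ block of $P$ has norm at most $M_{ij}/\sqrt f$. Thus $P$ has norm at most $\ell2^\ell/\sqrt f\le1$ on the complement.

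Extend $H$ by zero on the complement, and take $r$ disjoint copies of the graph and of $H$. Now $H$ has rank $r$ and trace at least $r\ell/2$, and $\|P-H\|\le4$. Hence $\sigma_{r+1}(P)\le4$ and $\|H-Q\|\le8K$. With $R=\operatorname{rank}Q$,
$$r\ell/2\le|\operatorname{tr}Q|+|\operatorname{tr}(H-Q)|\le KR+8K(R+r)\le9K(R+r).\qquad\square$$

## 5 Random Graphs

The examples so far were designed to fail. We now show that, at proportional ranks, typical sparse graphs fail too.

**Theorem 5.1 (Typical Instability).** *Let $G$ be a uniformly random labeled tree, a linear preferential attachment tree, or $G(n,\bar d/n)$ with fixed $\bar d>0$. Fix $\varepsilon,K>0$. With probability tending to 1,*
$$\rho([P]_r)>K\quad\text{for every }r\text{ with }\ \varepsilon n\le r\le\operatorname{rank}(P)-\varepsilon n$$
*and every choice of SVD.*

A *limb* is an induced rooted subtree in which only the root may have outside neighbors. We use one known fact. In each of the three models, every fixed rooted tree occurs as a limb $\Omega(n)$ times with probability tending to 1; see [1], [13] and [4], respectively. In particular there are linearly many disjoint pendant edges, so $\operatorname{rank}(P)=\Theta(n)$.

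**Lemma 5.2.** *For every $K$ and every compact interval $\mathcal I\subset(0,\infty)$, there is a rooted tree with the following property. In any simple graph containing it as a limb, every truncation at a level in $\mathcal I$ has spectral radius greater than $K$.*

*Proof.* First fix one level $\sigma$. Consider the tree whose nodes at depths $0,1,2,3$ have $\kappa,\ d-1,\ a,\ b-1$ children. Attach two copies, by an edge at each root, to one node of an arbitrary graph.

Take the vectors that are constant on each depth of the first copy, opposite on the second copy, and zero elsewhere. This space is invariant under $A$ and $D$, and hence under $P$ and $P^T$. Ordering the depths as $(1,3;0,2,4)$ gives the form in Lemma 2.3(b), with
$$X=\begin{pmatrix}\frac{\sqrt\kappa}d&\frac{\sqrt{d-1}}d&0\\[2pt]0&\frac{\sqrt a}b&\frac{\sqrt{b-1}}b\end{pmatrix},\qquad Y=\begin{pmatrix}\frac{\sqrt\kappa}{\kappa+1}&0\\[2pt]\frac{\sqrt{d-1}}{a+1}&\frac{\sqrt a}{a+1}\\[2pt]0&\sqrt{b-1}\end{pmatrix}.$$
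The matrix $XX^T$ has diagonal entries $\alpha_1,\alpha_2$ and off-diagonal entry $g$, where
$$\alpha_1=\frac{\kappa+d-1}{d^2},\qquad\alpha_2=\frac{a+b-1}{b^2},\qquad g=\frac{\sqrt{a(d-1)}}{bd}.$$

Fix $\delta>0$. There are arbitrarily large integers $b$ for which $b^2\sigma^2$ has fractional part less than $\delta$. This is clear if $\sigma^2$ is rational. Otherwise $b^2\sigma^2$ is equidistributed modulo 1 by Weyl's theorem [17].

Choose such a $b$ with $b-1>\sigma^2$ and $a:=\lfloor b^2\sigma^2\rfloor-b+1\ge1$. Put $\kappa=\lceil d^2\sigma^2\rceil$. Then
$$\sigma^2-\delta/b^2<\alpha_2\le\sigma^2<\alpha_1 .$$
Since $g>0$, the level $\sigma$ lies strictly between the two singular values of $X$.

Let $d\to\infty$. Then $\alpha_1\to\sigma^2$ and $g\to0$, so the larger singular value $s$ of $X$ tends to $\sigma$. The smaller singular value of $Y$ tends to $\sqrt{b-1}>\sigma$. For large $d$, therefore, $\sigma$ is a singular value of neither block, and the positive top eigenvector $u$ of $XX^T$ satisfies
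$$u_1u_2=\frac g{\sqrt{(\alpha_1-\alpha_2)^2+4g^2}}\ge\frac{gb^2}\delta .$$
Since $(XY)_{21}=gd/(a+1)$,
$$u^TXYu\ge\frac{g^2db^2}{(a+1)\delta}=\frac{a(d-1)}{(a+1)d\,\delta}\ge\frac1{4\delta}.$$
Lemma 2.3 gives $\rho^2\ge1/(4\delta)-2\sigma^2$, which exceeds $K^2$ for small $\delta$.

The truncation of this quotient is the same at all levels in a neighborhood of $\sigma$. Finitely many such neighborhoods cover $\mathcal I$. Attach two copies of each corresponding tree to a common root. □

*Proof of Theorem 5.1.* The matrix $[P]_r$ is a truncation at level $\sigma_r$. By Lemma 5.2, it suffices to confine $\sigma_r$ to a fixed compact interval. Since $\sum_i\sigma_i^2\le n$, we have $\sigma_r\le\varepsilon^{-1/2}$.

For the lower bound, let $R=\operatorname{rank}P$. A nonzero $R\times R$ minor of $P$ is a nonzero integer divided by a product of degrees, and that product is at most $e^{2m}$. Thus $\prod_{i\le R}\sigma_i\ge e^{-2m}$. On the other hand, $\prod_{i<r}\sigma_i\le\exp(\sum_i\sigma_i^2)\le e^n$. It follows that $\sigma_r^{R-r+1}\ge e^{-2m-n}$, and so
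$$\sigma_r\ge\exp\!\Big(-\frac{2m+n}{\varepsilon n}\Big).$$
In all three models $m=O(n)$ with probability tending to 1. □

The theorem is asymptotic, and the limbs it uses are large. It makes no claim about small ranks on random graphs, or about the data sets in [10].

## 6 Related Work

The relevant literature falls into three groups.

**Random Walk Kernels.** The kernel and its exact algorithms are developed in [6, 16]. Ark [10] is our starting point. Its symmetric variant Ark-U+ is not affected by our examples, because truncating an eigendecomposition cannot increase the spectral radius. More recent estimators sample walks [3, 9] and do not produce a low-rank approximation of $P$. Truncated SVDs of transition matrices are also used for SimRank [11], and Theorem 3.1 applies to those matrices as well.

**Stability of Projected Markov Chains.** Behzadian, Gharatappeh and Petrik [2] use singular vectors of $P$ as features in reinforcement learning. The closest earlier work to ours is by Ghosh and Bellemare [7]. They relate the stability of these features to $\rho([P]_r)$, point out that it can fail, and propose stable Schur and Krylov features. They do not determine the worst-case growth, or the rank needed to match the SVD error. Contraction in the stationary norm is due to Tsitsiklis and Van Roy [15], and its discounted form appears in [8]. Cutting a projection basis into blocks to preserve structure is familiar from model reduction [5]. What Split adds is the use of dyadic PageRank buckets, which control the weighted and Euclidean norms together at optimal rank.

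**Spectral Techniques.** The directed upper bound $n^{1/4}$ follows from a known operator inequality [18], as explained in Section 2.2. Quotient matrices and point-line incidence graphs are standard tools. The use of limbs to transfer a spectral property to almost all trees goes back to Schwenk [14]. Our bound on small singular values in Section 5 is Lück's determinant argument [12].

## 7 Conclusions

We asked when the low-rank random walk kernel is still a kernel, and obtained three answers.

1. **Sharp bounds.** Truncation can raise the spectral radius to $\Theta(n^{1/4})$ on directed graphs and $\Theta(n^{1/6})$ on simple undirected graphs. The function $F_\theta$ gives the worst case at every level.
2. **An optimal repair.** Split restores validity and keeps the SVD error within a factor $\sqrt2$. Its logarithmic cost in rank is unavoidable.
3. **Random graphs.** At proportional ranks, no fixed decay factor is safe on large random trees or sparse random graphs.

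It remains open to find the leading constants in Theorem 3.1, the rate of growth in Theorem 5.1, and the behavior of small ranks on heavy-tailed random graphs.

## References

[1] D. Aldous. Asymptotic fringe distributions for general families of random trees. *Annals of Applied Probability*, 1991.

[2] B. Behzadian, S. Gharatappeh, and M. Petrik. Fast feature selection for linear value function approximation. In *ICAPS*, 2019.

[3] K. Choromanski, I. Reid, A. Sehanobish, and A. Dubey. Optimal time complexity algorithms for computing general random walk graph kernels on sparse graphs. arXiv:2410.10368, 2024.

[4] P. Erdős and A. Rényi. On the evolution of random graphs. *Publ. Math. Inst. Hungar. Acad. Sci.*, 1960.

[5] R. W. Freund. SPRIM: Structure-preserving reduced-order interconnect macromodeling. In *ICCAD*, 2004.

[6] T. Gärtner, P. Flach, and S. Wrobel. On graph kernels: Hardness results and efficient alternatives. In *COLT*, 2003.

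[7] D. Ghosh and M. G. Bellemare. Representations for stable off-policy reinforcement learning. In *ICML*, 2020. arXiv:2007.05520.

[8] A. Hallak, A. Tamar, R. Munos, and S. Mannor. Generalized emphatic temporal difference learning: Bias-variance analysis. In *AAAI*, 2016.

[9] A. Iamaletdinov, E. Sabitov, and K. Sorokin. Monte Carlo random walk kernel. arXiv:2610.40956, 2026.

[10] U Kang, H. Tong, and J. Sun. Fast random walk graph kernel. In *SDM*, 2012.

[11] C. Li, J. Han, G. He, X. Jin, Y. Sun, Y. Yu, and T. Wu. Fast computation of SimRank for static and dynamic information networks. In *EDBT*, 2010.

[12] W. Lück. Approximating $L^2$-invariants by their finite-dimensional analogues. *Geometric and Functional Analysis*, 1994.

[13] A. Rudas, B. Tóth, and B. Valkó. Random trees and general branching processes. *Random Structures & Algorithms*, 2007.

[14] A. J. Schwenk. Almost all trees are cospectral. In *New Directions in the Theory of Graphs*, 1973.

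[15] J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 1997.

[16] S. V. N. Vishwanathan, N. N. Schraudolph, R. Kondor, and K. M. Borgwardt. Graph kernels. *Journal of Machine Learning Research*, 2010.

[17] H. Weyl. Über die Gleichverteilung von Zahlen mod. Eins. *Mathematische Annalen*, 1916.

[18] T. Yamazaki. On upper and lower bounds of the numerical radius and an equality condition. *Studia Mathematica*, 2007.
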